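# JAMMING OF MULTI-COORDINATION METHODS WITH FINITE BARRIERS ON LINEAR BLOCK-ANGULAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems of Meyer and Zakeri for multi-coordination assume an essentially smooth barrier objective. We show that they do not extend to barriers that have infinite slope but finite value at the boundary, even when the program is linear. With exact coordinators, single-variable multi-coordination can converge to a non-optimal point for the entropy barrier and for each power barrier $-s^\alpha/\alpha$, $0<\alpha<1$. For each of these powers, the stabilized method can fail for every choice of its two parameters. For entropy we also give a nine-variable problem on which cyclic block Frank–Wolfe with exact line search fails from an open set of starting points. A test on the subproblem values restores convergence of the stabilized methods. All results concern groups of size one and subproblems without trust regions.

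**1. Introduction.** In this paper we ask which barriers can be used in multi-coordination methods for the block-angular problem

$$\min\ c(x)\quad\text{subject to}\quad x\in\mathcal B=\mathcal B_1\times\dots\times\mathcal B_K,\qquad s(x):=d-D(x)\ge0 .$$

The blocks $\mathcal B_k$ are polytopes, and $c$ and the $J$ components of $D$ are convex and continuously differentiable. We absorb the barrier parameter into $c$ and minimize

$$f(x)=c(x)+\sum_{j=1}^J\varphi_\alpha(s_j(x)),\qquad
\varphi_\alpha(s)=\begin{cases}-s^\alpha/\alpha&\alpha<1,\ \alpha\neq0,\\-\log s&\alpha=0,\\ s\log s-s&\alpha=1\end{cases}\tag{1.1}$$

over $\mathcal B$. For $\alpha=1$ we require $D$ to be affine. Each $\varphi_\alpha$ has infinite slope at zero, but for $\alpha>0$ its value there is finite. Finite barriers can perturb a problem very little: for linear programs, the error caused by entropy is exponentially small [11].

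Meyer and Zakeri [8, Theorems 1 and 2], following [6], conclude that the limit points of their stabilized methods are optimal. The regularity hypothesis listed in both theorems is essential smoothness, which (1.1) satisfies for every $\alpha\le1$. Their definition of a barrier is left to a reference. Our examples do not contradict these theorems when a barrier is required, as usual, to tend to infinity. They show that essential smoothness cannot replace this requirement, and that among the powers the logarithm is the exact threshold.

The methods are block Frank–Wolfe methods. Later analyses cover Lipschitz gradients [1, 4] and, for a single block, barriers of self-concordant type [5, 13]. The known counterexamples are of other kinds. Powell's [10] is nonconvex, and Nesterov's [9] has a kink inside the domain. Wolfe's jamming example [12] concerns a gradient method whose directions depend on the active constraints. The closest work is that of Bolte and Pauwels [3] and of Bolte, Combettes and Pauwels [2]. They construct smooth convex functions on which block minimization and Frank–Wolfe iterates do not converge, although the objective values tend to the minimum. Like them, we prescribe a polygonal path and fit a problem to it. Here, however, the data are linear, the barrier is given in advance, and the objective values have the wrong limit.

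Section 2 reviews the methods. Sections 3 and 4 treat exact coordinators, Section 5 treats the stabilization algorithms, and Section 6 gives the safeguard.

**2. Review of Multi-Coordination Methods.** Every run starts from a point $x^0\in\mathcal B$ with $s(x^0)>0$. We take the resource allocation of [8] equal to the original upper bounds, which satisfies the conditions imposed there. Subproblem $k$ minimizes $\nabla f(x)\,y$ over the points $y\in\mathcal B$ that agree with $x$ outside block $k$. It returns a solution $y_k$ whose $k$th block is a vertex. The *gaps* $G_k=\nabla f(x)(x-y_k)$ satisfy

$$f(x)-\min f\le\textstyle\sum_kG_k.\tag{2.1}$$

Coordinator $k$ proposes the point $x+w(y_k-x)$. If $G_k=0$ then $w=0$. Otherwise one of the following rules is used, where $0<\gamma_1<\gamma_2<1$.

- **(E)** Minimize $f$ exactly over $w$.
- **(S)** Take the first of $1,\gamma_2,\gamma_2^2,\dots$ that keeps $s>0$ and lowers $f$ by at least $\gamma_1wG_k$ [8, Figure 4.1].
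- **(S′)** Let $\hat w=\min\{1,G_k/(2H^t)\}$, where $0<H^t\le\bar H$. Take the first of $\hat w,\gamma_2\hat w,\dots$ that keeps $s>0$ and lowers $f$ by at least $\gamma_1(wG_k+w^2\|y_k-x\|^2)$ [8, Figure 5.1].

The resulting decrease of $f$ is the *gain* of block $k$. By convexity it is at most $wG_k$.

Single-variable multi-coordination (SVMC) accepts the proposal with the largest gain. The asynchronous method visits batches of $P$ blocks cyclically and does the same within the current batch. For $P=1$ it is the cyclic block Frank–Wolfe method.

We call $\pi_j=-\varphi_\alpha'(s_j)$ the *prices*. A run *jams* if it converges to a point $\tilde x$ with $s(\tilde x)=0$.

LEMMA 2.1. *On each bounded subset of $\{s>0\}$ there are constants $\delta,C>0$ with*

$$\nabla f(x)(x-x^0)\ge\delta\|\pi\|_\infty-C.\tag{2.2}$$

*In particular $f$ is essentially smooth. If $\alpha>0$ and the data are linear, no point $\tilde x$ with $s(\tilde x)=0$ is optimal.*

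*Proof.* If $s_j(x)\le\frac12\min\{1,s_j(x^0)\}$, then $\pi_j>0$, and convexity of $D_j$ gives $\pi_j\nabla D_j(x)(x-x^0)\ge\pi_js_j(x^0)/2$. All other prices and terms are bounded. This proves (2.2). For the last claim,

$$f(\tilde x+w(x^0-\tilde x))-f(\tilde x)=O(w)+\textstyle\sum_j\varphi_\alpha(ws_j(x^0)),$$

which is negative for small $w>0$. □

Our examples are *arc problems*, in which each block sends one unit of flow over parallel arcs. An arc is written $(c;a)$, with cost $c$ and slack vector $a\in\mathbb R^J$. The *content* of a block is the flow-weighted sum of its arcs. The total cost is the sum of the cost contents, and $s$ is $d$ plus the sum of the slack contents.

A subproblem picks an arc of least *reduced cost* $c-\pi\cdot a$. A step $w$ moves the content a fraction $w$ of the way to that arc. The slope of $f$ along the step is the reduced cost of the arc minus that of the initial content, both at the current prices.

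All the examples contain a block with an arc $(0;0)$ and a small content $(\omega;ua)$. A step toward $(0;0)$, called a *firing*, saves $z=\omega/u$ in cost for each unit that $s$ moves along $-a$. Other steps of this block, called *refunds*, lower $u$ and hardly change $\omega$. Thus $z$ grows without bound and can keep up with the prices.

**3. Exact Coordination with the Entropy Barrier.**

**3.1. Description of the Problems.** Let $\alpha=1$, $K=J=3$ and $d=0$. Problem I has the following arcs.

| block | arc a | arc b | arc c |
|---|---|---|---|
| 1 | $(0;\,0,0,0)$ | $(0;\,-1,1,0)$ | $(5;\,1,-1,0)$ |
| 2 | $(0;\,2,-3,0)$ | $(0;\,0,-3,1)$ | $(0;\,-2,6,-1)$ |
| 3 | $(2;\,1,-1,0)$ | $(0;\,-1,1,0)$ | $(10;\,0,0,0)$ |

Problem II has an additional arc 1d $=(0;3,-6,0)$, and it replaces 3b by $(6;-1,1,0)$ and 3c by $(0;2,-4,0)$. In Problem II the arcs 1d and 3c will never carry flow.

Write the three contents as $(\omega;u,-u,0)$, $(0;e)$ and $(\chi;\nu,-\nu,0)$. Put

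$$m=s_1+s_2,\qquad L=\log(1/m),\qquad \ell=\log(s_1/s_2)=\pi_2-\pi_1,\qquad z=\omega/u .$$

An arc $(c;\pm1,\mp1,0)$ has reduced cost $c\pm\ell$. Since $e_1+e_2=m$, $e_3=s_3$ and $3e_1+2e_2+6e_3=0$, we have

$$e=(-2m-6s_3,\ 3m+6s_3,\ s_3),\qquad \nu=s_1-u-e_1.\tag{3.1}$$

Hence $(\omega,u,\chi,s)$ are affine coordinates on $\mathcal B$ in Problem I. In Problem II, $(\omega,u,s)$ are affine coordinates on the face in use.

We work with points at which $s>0$ and

$$u>0,\qquad u^2<\omega^3,\qquad\omega<\varepsilon,\qquad z<3L.\tag{3.2}$$

These conditions imply $z>\varepsilon^{-1/2}$ and $(3L)^{-3}<u<\varepsilon^{3/2}$. As $\varepsilon\to0$, therefore, $z$ and $L$ tend to infinity and $m/u=O(mL^3)$. Asymptotic notation in this section refers to this limit and is uniform over the points considered.

**3.2. Lemmas.**

LEMMA 3.1. *Suppose $s_1\ge m^5$, $s_2\ge m/10$ and $s_3=o(m)$. The reduced costs of* 2a, 2b, 2c *sum to zero and equal, up to $O(1)$,*

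$$L+2\ell,\qquad 3L-\pi_3,\qquad \pi_3-4L-2\ell.\tag{3.3}$$

*A nonzero exact step $w$ in block 2 has the following properties.*

1. *Toward* 2a: *$w=O(m^{3/2})$, and the step ends with $s_1=\Theta(m^{3/2})$. It replaces $m$ by $m-w(1+m)$ and $s_3$ by $(1-w)s_3$. If initially $s_1=O(m^2)$, then $w$ and the gain are $\Omega(m^{3/2})$.*
2. *Toward* 2b: *$w=O(m^3)$, and the step ends with $s_3=\Theta(m^3)$.*
3. *Toward* 2c: *$w<\min\{s_1,s_3\}$, and $m+4s_3$ decreases. If $\ell=O(1)$, the step ends with $s_3=\Theta(m^4)$. If also $s_3\ge m^2$ initially, the gain is $\Omega(s_3L)$.*

*Proof.* Formula (3.3) follows from $\pi_2=L+O(1)$. The slope along a step is the reduced cost of the arc plus $\pi\cdot e$.

In the first two cases $s_1$ increases, and (3.1) gives $\pi\cdot e=O(mL)$ while $w=o(m)$. In terms of the current slacks, the slopes are then $2\log s_1+3L+O(1)$ and $\log s_3+3L+O(1)$. In the third case positivity of $s$ bounds $w$, and for $\ell=O(1)$ the slope is $(1+e_3)\pi_3-4L+O(1)$.

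Setting these slopes to zero gives the end points. Under the stated conditions, the first slope is at most $-1$ on an interval of length $\Omega(m^{3/2})$, and the third is at most $-2L+O(1)$ for $w\le s_3/2$. This gives the gains. The changes in $m$ and $s_3$ follow directly from (3.1). □

LEMMA 3.2. *Suppose (3.2) holds and $\ell=2+o(1)$. Then block 1 picks* 1b, *and this refund ends at $\ell=-\omega/(1+u)$. Suppose the next step of block 1 starts with $-5<\ell<0$, and $m$ has changed by $o(m)$ in between. Then that step is a firing, and it ends at $\ell=-z$ for the current $z$. Together the two steps lower $u$ by more than $m/3$, raise $z$ by $O(mL^4)$, and preserve the first three conditions of (3.2).*

*Proof.* The reduced costs of 1a, 1b, 1c are $0$, $-\ell$, $5+\ell$, and that of 1d is $3L+3\ell+O(1)$. This identifies both arcs.

The slope of the refund is $-\omega-(1+u)\ell$. So it lowers $s_1$ and $u$ by

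$$R=\Big(\frac{1}{1+\exp(-2)}-\frac12+o(1)\Big)m>\frac m3 .$$

It multiplies $\omega$ by $1-O(m)$ and raises $z$ by $O(zm/u)=O(mL^4)$.

The slope of the firing is $-\omega-u\ell$. It leaves $z$ unchanged and lowers $s_1$ and $u$ by some $F\le(\frac12+o(1))m$. Both step sizes are less than one, and $u$ stays positive, because $m=o(u)$. Finally, $\log(\omega^3/u^2)$ changes by $(2R-F+o(m))/u>0$. □

**3.3. Jamming Theorem.**

THEOREM 1 (entropy). *Suppose $\alpha=1$ and rule* (E) *is used. Then*

1. *on Problem I, the asynchronous method with $P=1$ and order $1,2,3$ jams from every point of a nonempty relatively open subset of $\mathcal B$, and $\lim f(x^t)>\min f+2$;*
2. *on Problem II, SVMC jams from some starting point.*

*Proof.* **Part 1.** For small $\varepsilon$, consider the points that satisfy (3.2) and

$$s_3<m^2,\qquad|\ell-2|<2\varepsilon,\qquad4-\varepsilon+20u<\chi<4.\tag{3.4}$$

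This set is relatively open. To see that it is nonempty, choose $\omega,u,\chi,m,\ell,s_3$ in turn. The flows on 1c and 1b are then $\omega/5$ and $\omega/5-u>0$, and blocks 2 and 3 are near their barycenters. We show that six iterations map the set into itself.

1. Block 1 makes a refund, ending with $\ell=o(1)$.
2. By (3.3), $G_2\ge L/2-O(1)$, and block 2 steps toward 2b or 2c. The step is $O(m^2)$. It ends with $s_3=O(m^3)$ and $\pi_3\le4L+O(1)$.
3. Block 3 picks 3b and ends at $\ell=-\chi/(1+\nu)=-4+o(1)$.
4. Block 1 fires. Now $\ell=-z$, and so $s_1\ge m^5$.
5. Whichever arc block 2 picks, Lemma 3.1 shows that afterwards $s_1=o(m)$ and $s_3=O(m^3)$. If $z>2L$, then (3.3) shows that it picks 2a, and $m$ falls by $\Theta(m^{3/2})$.
6. Block 3 picks 3a and ends at $\ell=(\chi-2)/(1-\nu)$.

The increases of $m$ in these steps total $O(m^2)$. If $z\le2L$, the condition $z<3L$ clearly survives. Otherwise $L$ rises by $\Theta(m^{1/2})$ while $z$ rises by $O(mL^4)$, so it survives again. Lemma 3.2 gives the rest of (3.2).

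Both steps of block 3 are at most $m$, so $\chi$ falls by at most $6m$, while $20u$ falls by more than $6m$. Also $\nu=o(\varepsilon)$ by (3.1). Hence (3.4) is restored.

The quantities $\omega,u,\chi$ decrease, and $u$ loses more than $m/3$ in each period. So $s\to0$ and the iterates converge, with $\lim f(x^t)\ge4-\varepsilon$. On the other hand, the flows $(1,0,0)$, $(\frac13,\frac13,\frac13)$, $(\frac12,\frac12,0)$ give $s=0$ and $f=1$.

**Part 2.** Replace (3.4) by

$$\ell=2,\qquad m^5\le s_3\le m/\sqrt L,\qquad L<z<-3\log(m+4s_3).\tag{3.5}$$

These conditions can be met by taking $L=z/2$ and $s_3=m^2$. Here $\chi=4-2\nu$, so steps toward 3a or 3b end at $\ell=2$. All gaps below are $O(L)$. By Lemma 3.1, block 2 gains $o(m)$ unless it picks 2c, in which case it gains $O(L\min\{s_1,s_3\})$.

*The refund.* At $\ell=2+o(1)$, block 1 gains $\Theta(m)$ and block 3 gains $o(m)$. Block 2 may win once, with 2c. This leaves $\ell=2+o(1)$ and $s_3=\Theta(m^4)$, and it preserves (3.2) because $m+4s_3$ decreases. Then block 1 wins. If $s_3\ge m^2$, block 2 picks 2c and gains $\Omega(s_3L)$. Hence $s_3=O(m/L)$ when block 1 wins.

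*The firing.* Next, block 1 gains $\Omega(mz)=\Omega(mL)$ by firing, and the other blocks gain $O(m)$. After the firing, $\ell=-z$ and $m^5\le s_1=O(m^2)$.

*The return.* Suppose that $s_1=O(m^{3/2})$. The reduced costs of 1d and 3c are $3(L+\ell)+O(1)$ and $2(L+\ell)+O(1)$. Along a step toward either arc the slope is positive at $w=m^{7/4}$. Such a step therefore gains $O(m^{7/4}L)$. There are two cases.

If block 3 picks 3a, it gains $\Omega(m)$ and wins, which restores $\ell=2$. Indeed, block 2 and arc 1d give $o(m)$. Arc 1c moves $s$ in the same direction as 3a, at a unit cost near $5$ instead of $-2$.

Otherwise block 3 picks 3c. This requires $z\ge2L-O(1)$, and it must happen if $z>\frac52L$. Block 1 then picks 1d. By (3.3) and $\pi_3\le5L$, block 2 picks 2a. It wins with gain $\Omega(m^{3/2})$ and leaves $\ell=-L/2+O(1)$. The first case now applies.

It remains to check (3.5). The quantity $-\log(m+4s_3)$ never decreases, and it rises by $\Omega(m^{1/2})$ if $z>\frac52L$. This preserves the upper bound on $z$. The lower bound persists because $z$ never decreases and $L$ rises only when $z\ge2L-O(1)$. Steps toward 2a do not lower $s_3/m^5$, and the period ends with $s_3=O(m/L)$. So (3.2) and (3.5) are restored, and the run jams as in Part 1. □

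**4. Exact Coordination with Power Barriers.** In this section and the next, $0<\alpha<1$. Let $U(s)=\sum_js_j^\alpha/\alpha$ for $s\ge0$, and $U=-\infty$ elsewhere. Then $f=c-U$ and $\pi=\nabla U$.

**4.1. Description of the Path.** Let $J=2$. We label rays by $\theta=s_1/s_2$ and put $a(\theta)=(1,-\theta^{\alpha-1})$. On the ray $\theta$, the product $\pi\cdot a(\theta')$ has the sign of $\theta'-\theta$. Maximizing $U$ along $\pm a(\theta')$ therefore leads to the ray $\theta'$. We call this a *slide*. It multiplies $s_2$ by

$$\big(1+(\theta')^{\alpha-1}\theta\big)\big/\big(1+(\theta')^\alpha\big).\tag{4.1}$$

Given $0<\theta_1<\dots<\theta_{N-1}<\theta_*<\theta_N$, put $a_*=a(\theta_*)$. An *ideal period* starts on a ray $\theta<\theta_1$, where we record $z=\pi\cdot a_*$. It has three stages.

1. Slide to $\theta_1,\dots,\theta_N$ in turn.
2. Slide back to $\theta_*$. This displacement is $-Ra_*$.
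3. Continue by $-Fa_*$ until $\pi\cdot a_*=z$ again.

Let $T(\theta)$ be the final ray. The gain of stage 3 is defined as $zF$ plus the change in $U$.

**4.2. Lemma.**

LEMMA 4.1. *The rays, a number $\theta_0\in(0,\theta_1)$ and a number $\beta\in(0,\alpha)$ can be chosen so that $T(\theta_0)=\theta_0$ and $0<T'(\theta_0)<1$, and so that in the period starting on $\theta_0$,*

- *$F<\beta(F+R)$, and*
- *stage 3 gains more than a slide from the same point to $\theta_N$ would add to $U$.*

*Proof.* The line followed in stages 2 and 3 meets the starting ray at $\Lambda(\theta)$ times the starting point, where

$$\Lambda(\theta)=\Lambda(0)\,\frac{1+\theta_1^{\alpha-1}\theta}{1+\theta_*^{\alpha-1}\theta}.$$

Put $\xi=\theta_*^\alpha$ and $\sigma=\theta_N/\theta_*$. Take $\theta_1$ small and then subdivide $[\theta_1,\theta_*]$ finely. The sum of the logarithms of the first $N-1$ factors (4.1) approaches $-\int_0^{\theta_*}\theta^{\alpha-1}(1+\theta^\alpha)^{-1}d\theta$. Thus $\Lambda(0)$ approaches

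$$(1+\xi)^{-1/\alpha}\,\frac{1+\sigma^{\alpha-1}\xi}{1+\sigma^\alpha\xi}\,(1+\sigma\xi)=1+\Big(\sigma-\frac1\alpha+\sigma^{\alpha-1}-\sigma^\alpha\Big)\xi+O(\xi^2).$$

The coefficient of $\xi$ is negative at $\sigma=1/\alpha$, hence also at some $\sigma_1>1/\alpha$. It is positive at some $\sigma_2>\sigma_1$. Fix a small $\xi$ with $\beta:=1/\sigma_1+\xi<\alpha$, and then a subdivision, so that $\Lambda(0)<1$ at $\sigma_1$ and $\Lambda(0)>1$ at $\sigma_2$.

For every small $\theta_0$, some $\sigma\in[\sigma_1,\sigma_2]$ now gives $\Lambda(\theta_0)=1$, that is, $T(\theta_0)=\theta_0$. Comparing the values of $s_1$ at the two ends of stage 2 gives

$$\frac F{F+R}\le\frac{1+\sigma\xi}{\sigma(1+\xi)}<\beta .$$

By homogeneity, the stopping rule of stage 3 reads $\psi(T(\theta))=\psi(\theta)/\Lambda(\theta)$, where

$$\psi(\theta)=(\theta^{\alpha-1}-\theta_*^{\alpha-1})^{1/(\alpha-1)}\big/(1+\theta_*^{\alpha-1}\theta).$$

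Here $\psi'/\psi\ge1/\theta-O(1)$, while $\Lambda'/\Lambda$ is positive and bounded. Hence $T'(\theta_0)=1-(\Lambda'/\Lambda)/(\psi'/\psi)$ lies in $(0,1)$ for small $\theta_0$.

Finally, normalize $s_2=1$ at the start of stage 3. As $\theta_0\to0$ we have $z\to\infty$, while $F$ stays bounded away from zero. The changes in $U$ stay bounded, uniformly for $\sigma\in[\sigma_1,\sigma_2]$. This proves the last claim. □

**4.3. Jamming Theorem.**

THEOREM 2 (powers, exact coordinators). *Suppose $0<\alpha<1$. Then there are an arc problem with $K=J=2$ and a starting point from which SVMC with rule* (E) *jams.*

*Proof.* Take the data of Lemma 4.1. For $1\le i\le N$ choose $\theta_i'$ slightly above $\theta_{i-1}$ and below $\min\{\theta_i,\theta_*\}$, so that a slide from $\theta_{i-1}$ to $\theta_i'$ adds less to $U$ than a slide to $\theta_i$. Choose $\theta_{N+1}$ slightly above $\theta_N$, so that a slide from $\theta_N$ to it adds less than a slide to $\theta_*$.

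Choose a compact interval $I\subset(0,\theta_1')$ around $\theta_0$ that $T$ maps into its interior. Make it so short that the strict inequalities established for $\theta_0$ hold throughout $I$. The arcs are:

- block 1: $(0;0)$, $(1;-a_*)$, $(1;\lambda^{N+1}a_*)$, and $(0;\lambda^ia(\theta_i'))$ for $1\le i\le N$;
- block 2: $(0;0)$, and $(0;\lambda^ia(\theta_i))$ for $1\le i\le N+1$.

For a small fixed $\lambda>0$, the unique maximizers of $\pi\cdot a$ point along the following vectors.

| ray | block 1 | block 2 |
|---|---|---|
| $\theta_{i-1}$, $1\le i\le N$ (all of $I$ if $i=1$) | $a(\theta_i')$ | $a(\theta_i)$ |
| $\theta_N$ | $-a_*$ | $a(\theta_{N+1})$ |
| $\theta_*$ | (tie) | $a(\theta_N)$ |

Block 1 will use only its first three arcs. Write the contents as $(\omega;ua_*)$ and $(0;e)$. For a constant $C$ and small $\varepsilon$, we claim that the conditions

$$\theta\in I,\quad\pi\cdot a_*=\omega/u,\quad u>0,\quad\omega\ge u^\beta,\quad\omega+u\le\varepsilon,\quad\|e\|+Cu\le C\varepsilon\tag{4.2}$$

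are restored after $N+2$ iterations. To satisfy them initially, take $e=0$, $u$ small and $\omega=u^\beta$. This content is feasible because $u<\lambda^{N+1}\omega$. Then choose $d$ to put $s$ at the required point of the ray $\theta_0$.

Under (4.2), $\|s\|^{\alpha-1}=\Theta(\omega/u)$. Hence $\|s\|=O(u^{(1-\beta)/(1-\alpha)})=o(u)$ as $\varepsilon\to0$. The contents tend to zero, and arc costs become negligible beside the prices.

After division by $\|s\|$, a step toward an arc in the table therefore converges to the corresponding slide, uniformly for $\theta\in I$. Its gain, divided by $\|s\|^\alpha$, converges as well. All the comparisons above are strict. So block 2 wins $N$ times, and then block 1 makes a refund toward $(1;-a_*)$.

The refund ends with $\pi\cdot a_*=(\omega-1)/(1+u)$ exactly, on a ray $\theta_*+o(1)$. Every nonzero arc of block 1 now has positive reduced cost, so block 1 proposes a firing. The refund changed $\omega/u$ by a factor $1+o(1)$, and the firing ends where $\pi\cdot a_*=\omega/u$. Its step size is $O(\|s\|/u)<1$. It therefore converges to stage 3, wins by Lemma 4.1, and ends on a ray in $I$.

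Over the period, $\log(\omega/u^\beta)$ rises by at least

$$\big(\beta(F+R)-F-o(\|s\|)\big)/u>0 .$$

The sum $\omega+u$ never increases. The vector $e$ changes by $O(\|s\|)$ while $u$ falls by $\Theta(\|s\|)$, and this fixes $C$ independently of $\varepsilon$. The claim follows.

Since $u$ stays positive, the values of $\|s\|$ are summable, and so are the steps of block 2. Block 1 converges because $u$ and $\omega+u$ are monotone. Thus the run jams. □

**5. The Stabilization Algorithms.**

**5.1. Description of the Path.** Write $\gamma=\gamma_2$. Consider a move from $p>0$ to $p+\Delta>0$, and let $g=\nabla U(p)\cdot\Delta$. We call the move *regular* if

$$U(p+\Delta)-U(p)>\gamma_1g,\qquad U(p+\Delta/\gamma)-U(p)<\gamma_1g/\gamma.\tag{5.1}$$

Thus backtracking accepts $\Delta$ and rejects $\Delta/\gamma$. By concavity, $g>0$ and all longer trials are rejected too.

For small $\delta>0$ put

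$$a=(1,-\delta),\qquad p^0=(1,\delta^{1/(1-\alpha)}),\qquad F=1-\delta,\qquad p^1=p^0-Fa .$$

Then $\nabla U(p^0)\cdot a=0$, and $p^1\to0$ as $\delta\to0$. Fix $\delta$ so that $F>\gamma$ and $U(p^1)<U(\gamma p^0)$. Let $\eta$ be a positive integer power of $\gamma$ with

$$1-\eta>\gamma^\alpha,\tag{5.2}$$

and put $R=(1-\eta-\gamma)F/\eta>0$.

The move from $p^0$ to $p^1$ will be a firing. We shall continue from $p^1$ to $\gamma p^0$ by regular moves, among them refunds of total length $R$ along $-a$.

**5.2. Lemmas.** Fix $\mu$ with $1<(1-\gamma_1)\mu<1/\gamma$, and let $q=-\frac12\Delta^{T}\nabla^2U(p)\Delta$. By Taylor's formula, short moves with $g/q=\mu+o(1)$ are regular, uniformly for $p$ in a compact subset of the open quadrant.

LEMMA 5.1. *If $p,p'\in\mathbb R^2$ are positive and $U(p)<U(p')$, then finitely many regular moves lead from $p$ to $p'$.*

*Proof.* Write $(s_1^{\alpha/2},s_2^{\alpha/2})=\exp(v)(\cos\vartheta,\sin\vartheta)$, so that $U=\exp(2v)/\alpha$. Let $\kappa=(\mu-1)(1-\alpha)/\alpha$. Consider a move that adds $h\ne0$ to $\vartheta$ and $\kappa h^2$ to $v$. As $h\to0$,

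$$q\sim2(1-\alpha)\alpha^{-1}Uh^2,\qquad g-q\sim2\kappa Uh^2 .$$

So $g/q\to\mu$, and the move is regular for small $h$.

It remains to find small $h_i$ with $\sum h_i=\vartheta'-\vartheta$ and $\sum h_i^2=(v'-v)/\kappa>0$. Take $n$ equal moves to satisfy the first equation, or none if $\vartheta'=\vartheta$. Then add $n$ pairs $h,-h$, with $h=O(n^{-1/2})$ chosen to satisfy the second. For large $n$ the path stays in a fixed compact set and every move is regular. □

LEMMA 5.2. *There are $Q\ge1$ and positive points $p^0,p^1,\dots,p^N=\gamma p^0$ such that the moves $\Delta^i=p^{i+1}-p^i$ are regular for $i\ge1$. Of these moves, $Q$ are designated refunds and equal $-ra$, where $r=R/Q$. The others with $i\ge1$ are called ordinary. The firing $\Delta^0$ and each refund are followed by an ordinary move.*

*Proof.* Choose $Q$ points on the ray through $p^0$ whose $U$-values divide $[U(p^1),U(\gamma p^0)]$ into equal parts. At each such point $p$ we have $\nabla U(p)\cdot a=0$. The move $-ra$ starting from $p+\frac12\mu ra$ has $g/q\to\mu$ as $Q\to\infty$, so it is regular for large $Q$.

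Both ends of this move have $U$-value $U(p)+O(Q^{-2})$, whereas consecutive levels are $\Theta(Q^{-1})$ apart. Lemma 5.1 supplies the connecting moves. □

LEMMA 5.3. *The path of Lemma 5.2 can be lifted to $\mathbb R^6$, with $a$ padded by zeros, so that its stated properties persist and $p^i_3=p^i_4$ for all $i$. Moreover, with $\pi^i=\nabla U(p^i)$, there are vectors $b^j$ such that*

$$\pi^j\cdot b^j>0>\pi^i\cdot b^j\qquad(0\le i,j<N,\ i\ne j).$$

*Proof.* Let $k_i$ be one plus the number of ordinary moves before $p^i$. For $i<N$ append the coordinates

$$\varepsilon\big(1,\ 1,\ k_i^{1/(\alpha-1)},\ k_i^{2/(\alpha-1)}\big),$$

and again put $p^N=\gamma p^0$. Only ordinary moves change the new coordinates. These coordinates contribute $O(\varepsilon^\alpha)$ to each term of (5.1), or else make $U(p+\Delta/\gamma)=-\infty$. So regularity persists for small $\varepsilon$.

The new prices are $\varepsilon^{\alpha-1}(1,1,k_i,k_i^2)$. For fixed $j$, some linear functional therefore takes the value $-(k_i-k_j)^2$ at $\pi^i$. At most one $i\ne j$ has $k_i=k_j$. For that $i$, the vectors $\pi^i$ and $\pi^j$ are different but have the same third coordinate. So a second functional is positive at $\pi^j$ and negative at $\pi^i$. If there is no such $i$, take any functional positive at $\pi^j$. Adding a large multiple of the first functional to the second gives $b^j$. □

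**5.3. Jamming Theorem.**

THEOREM 3 (powers, stabilized coordinators). *Suppose $0<\alpha<1$ and $0<\gamma_1<\gamma_2<1$. Then there are an arc problem with $J=6$ and a starting point such that*

1. *SVMC with rule* (S) *jams;*
2. *for a suitable sequence $H^t\downarrow0$, the asynchronous method with rule* (S′) *jams when these blocks form one batch and a second batch consists of single-arc blocks.*

*Proof.* **The problem.** Let $d=0$. Block 0 has the arcs $(0;0)$ and $(1;\pm ra)$. It is *due* at the indices of the firing and the refunds. For each ordinary move $i$ there is a block with arcs $(0;\pm\Delta^i)$, which is due at $i$ only. For every $j<N$ at which a block is not due, give it the *decoy* arc

$$\big(0;\ Mb^j+M^2(0,0,1,-1,0,0)\big).$$

We first choose $M$ large, and then an integer $n_0$ large.

**The proposed run.** Periods are numbered $n\ge n_0$, and each has iterations $i=0,\dots,N-1$. At $i=0$, block 0 takes the step $\eta$ toward $(0;0)$. At $i\ge1$, the due block takes the step $\gamma^n$ toward its arc with slack vector $\Delta^i$. Decoys carry no flow. We choose the initial flows so that, before iteration $i$ of period $n$,

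$$s=\gamma^np^i+O(\gamma^{2n}).\tag{5.3}$$

Let $\Pi_n=\prod_{k\ge n}(1-\gamma^k)$. Start each ordinary block with flow $1/(2\Pi_{n_0})$ on its arc $-\Delta^i$. At the start of period $n$ this flow is $1/(2\Pi_n)$. The slack content is then $-\gamma^n\Delta^i/(1-\gamma)+O(\gamma^{2n})$, and the next step changes it by $\gamma^n\Delta^i/\Pi_n$.

Let $(\omega_n;u_na)$ be the content of block 0 at the start of period $n$. Then

$$u_{n+1}+r=(1-\gamma^n)^Q\big((1-\eta)u_n+r\big).$$

Put $v_n=u_n-\gamma^nF/\eta$. The definition of $R$ gives $v_{n+1}=\lambda_nv_n+\rho_n$, where $\rho_n=O(\gamma^{2n})$ and $\lambda_n=(1-\eta)(1-\gamma^n)^Q>\gamma$. We choose $u_{n_0}$ to obtain the solution

$$v_n=-\sum_{k\ge n}\frac{\rho_k}{\lambda_n\cdots\lambda_k}=O(\gamma^{2n}).$$

Take $\omega_{n_0}=(1-\eta)^{n_0}$. This is feasible because $|u_{n_0}|\le r\omega_{n_0}$. Since $0\le\omega_{n+1}-(1-\eta)\omega_n\le Q\gamma^n$, we have $\omega_n=\Theta((1-\eta)^n)$. By (5.2),

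$$\gamma^{n\alpha}=o(\omega_n).\tag{5.4}$$

The ordinary moves sum to $(\gamma-1)p^0+(F+R)a=(1-\gamma)(Fa/\eta-p^0)$. Adding the contents therefore gives (5.3) for $i=0$. Each step changes $s$ by $\gamma^n\Delta^i+O(\gamma^{2n})$, so (5.3) holds for all $i$. The flows converge and $s\to0$. It remains to show that the method generates this run.

**Blocks that are not due.** By (5.3), the prices are $\gamma^{n(\alpha-1)}(\pi^i+O(\gamma^n))$. Since $\pi_3^i=\pi_4^i$, Lemma 5.3 shows that such a block picks decoy $i$ when $M$ is large. Its gap is $O(M\gamma^{n(\alpha-1)})$. Positivity of $s_4$ limits its step to $O(\gamma^n/M^2)$. Its gain is therefore $O(\gamma^{n\alpha}/M)$, with a constant independent of $M$.

**The due block for $i\ge1$.** Its decoys have positive reduced cost, and $\pi^i\cdot\Delta^i>0$. So it picks the intended arc. Along the trials $\gamma^n$ and $\gamma^{n-1}$ the cost changes by $O(\gamma^n)=o(\gamma^{n\alpha})$. By homogeneity and the strict inequalities (5.1), rule (S) accepts $\gamma^n$ and rejects $\gamma^{n-1}$. By convexity it rejects all larger trials. The gain is $\gamma^{n\alpha}(U(p^{i+1})-U(p^i)+o(1))$, which wins for large $M$.

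**The due block for $i=0$.** Since $\pi^0\cdot a=0$, we have $\pi\cdot a=O(\gamma^{n\alpha})$. The arcs $(1;\pm ra)$ thus have reduced cost $1+o(1)$, and the decoys have positive reduced cost. Block 0 picks $(0;0)$, with gap $(1+o(1))\omega_n$.

Every trial $w\ge\eta/\gamma$ makes $s_1$ negative, because $F>\gamma$. The trial $\eta$ gains $\eta\omega_n-O(\gamma^{n\alpha})$. By (5.4) it is accepted and wins. This proves the first claim.

**The asynchronous method.** Let each block of the second batch have the single arc $(0;0)$, and let $H^t=\gamma^{n_0+t}$. During period $n$ we have $H^t\le\gamma^n$, so $\hat w=1$ for the due block. The extra term in (S′) is $O(\gamma^{2n})$ for a regular move and $O(\omega_n^2)$ for a firing. It changes none of the decisions above. The bound for the other blocks did not depend on the rule. □

COROLLARY 5.4. *Suppose SVMC uses rule* (E) *with $\alpha\le1$, or rule* (S) *with $\alpha<1$. Then $f(x^t)\to\min f$ for all linear block-angular problems and all strictly feasible starting points if and only if $\alpha\le0$.*

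*Proof.* Theorems 1–3 give necessity. Sufficiency is the case treated in [6, 8], and we recall the reason. For $\alpha\le0$ the iterates stay in a compact subset of $\{s>0\}$, near which $\nabla f$ is uniformly continuous. A gap bounded away from zero then gives a gain bounded away from zero under (S), and hence under (E). So all gaps tend to zero, and (2.1) applies. □

**6. A Safeguard.** A firing wins on gain although its gap is tiny compared with the prices. We exclude such steps by a tolerance in the spirit of Zoutendijk's anti-jamming rules [14].

Start with $\zeta=1$. Call block $k$ *eligible* if

$$G_k\ge\zeta(1+\|\pi\|_\infty).\tag{6.1}$$

Only eligible blocks make proposals. Whenever a complete pass through the blocks finds none, halve $\zeta$.

THEOREM 4 (convergence with the safeguard). *Suppose $\alpha\le1$, the problem is as in Section 1, and rule* (S) *or* (S′) *is used. Then the safeguarded synchronous and asynchronous methods satisfy $f(x^t)\to\min f$. If $K=1$, this holds without the safeguard.*

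*Proof.* We first show that, for fixed $\zeta>0$, a run cannot contain infinitely many steps all of which satisfy (6.1). Each such step $w_t$ gains at least $\gamma_1\zeta w_t(1+\|\pi^t\|_\infty)$. So $\sum w_t<\infty$, and $x^t$ converges to some $\tilde x$.

If $s(\tilde x)>0$, then $\nabla f$ is uniformly continuous near $\tilde x$. Since the accepted gaps are at least $\zeta$, the accepted steps are bounded away from zero. This is a contradiction.

Otherwise $\|\pi^t\|_\infty\to\infty$, and $\alpha>0$ because $f(x^t)$ is bounded above. Summing the gains from iteration $t$ onward gives $x^t\ne\tilde x$ and

$$\frac{f(x^t)-f(\tilde x)}{\|x^t-\tilde x\|}\ge\frac{\gamma_1\zeta}{\operatorname{diam}\mathcal B}\,\inf_{k\ge t}\|\pi^k\|_\infty\to\infty .$$

But $\varphi_\alpha\le\varphi_\alpha(0)$ near zero, and all terms of $f$ other than those with $s_j(\tilde x)=0$ are Lipschitz near $\tilde x$. So the left side is bounded above, again a contradiction.

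Thus $\zeta$ is halved infinitely often. At each halving, (2.2) gives

$$\delta\|\pi\|_\infty-C\le\textstyle\sum_kG_k\le K\zeta(1+\|\pi\|_\infty).$$

The prices are therefore bounded at these times, and $\sum_kG_k\to0$ along them. The conclusion follows from (2.1) and monotonicity of $f(x^t)$.

Finally, let $K=1$ with no safeguard, and suppose $\lim f(x^t)>\min f$. Then (2.1) and (2.2) imply (6.1) at every iteration for some fixed $\zeta>0$, which we have shown to be impossible. □

**7. Conclusion.** Essential smoothness does not ensure convergence of multi-coordination, even on linear block-angular programs. In the family (1.1), exact SVMC always converges precisely when the barrier is infinite at the boundary. The same holds for stabilized SVMC when $\alpha<1$. For the stabilized methods the failure needs more than one block, and the test (6.1) removes it. We have not settled whether the unsafeguarded stabilized methods can jam with entropy, nor the case of larger groups.
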